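\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof that 2-WL Graph Convolutions\\ Simulate Vertex Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damke, Melnikov and H\"ullermeier showed that their 2-WL-GNN can simulate every graph neural network built from weighted vertex neighborhood sums.
We give a proof that consists of three formulas.
A single adjustment of the loop weights reduces every neighborhood sum to a trip from the vertices to the edges and back.
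The inner activation of the convolution then reproduces every perceptron layer exactly, which makes the universal approximation theorem unnecessary.
We also derive, without external results, that 2-WL-GNNs are strictly more discriminative than the 1-dimensional Weisfeiler-Lehman test.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many graph neural networks (GNNs) alternate between two operations: each vertex forms a weighted sum of the feature vectors around it, and a multilayer perceptron (MLP) transforms the result.
The graph convolutional network (GCN)~\citep{Kipf2017} and the graph isomorphism network (GIN)~\citep{Xu2019} are familiar examples.
\citet{Xu2019} and \citet{Morris2019} proved that such architectures separate no more graphs than the 1-dimensional Weisfeiler-Lehman test (1-WL), which cannot tell a hexagon from two triangles.

To get past this bound, \citet{Damke2020} introduced the 2-WL-GNN, whose features live on unordered pairs of nearby vertices.
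Their main theorem \citep[Thm.~4.5]{Damke2020} says that nothing is lost by the move to pairs: every GNN built from weighted neighborhood sums agrees with some 2-WL-GNN on all graphs.
From this they deduce that 2-WL-GNNs are strictly more discriminative than 1-WL \citep[Cor.~4.8]{Damke2020}.

This paper gives a simpler proof of that theorem for the same operator, input and pooling.
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:limit} identifies the two steps that make the original argument laborious.
Section~\ref{sec:main} contains the new proof, followed by the consequences for 1-WL.
We compare the two constructions in Section~\ref{sec:compare} and close in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

A \emph{graph} $G$ is simple and undirected, has vertices $1,\dots,n$, and carries a feature matrix $X_G \in \R^{n \times d}$ with one row per vertex.
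We write $\Gamma_r(i)$ for the set of vertices at distance at most $r$ from $i$, including $i$ itself.

\subsection{The Weisfeiler-Lehman Test}

The 1-WL test gives vertex $i$ its feature vector as initial color $\chi^{(0)}(i)$.
The color $\chi^{(t+1)}(i)$ consists of $\chi^{(t)}(i)$ together with the multiset of the $\chi^{(t)}$-colors of the neighbors of $i$.
The test \emph{distinguishes} two graphs if their color histograms differ in some round, and hence in all later rounds.
A network distinguishes two graphs if its outputs on them differ.

\begin{defn}
A class of networks is \emph{at least as discriminative} as 1-WL if any two graphs distinguished by 1-WL are distinguished by some member of the class.
It is \emph{strictly more discriminative} if, in addition, the converse fails.
\end{defn}

\subsection{Graph Neural Networks}

\begin{defn}\label{defn:vertex}
Let every graph come with real weights $w_{ij} = w_{ji}$, which vanish when $i$ and $j$ are distinct and nonadjacent, and put $A_w \coloneqq (w_{ij}) \in \R^{n \times n}$.
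A GNN \emph{with weighted vertex neighborhood sums} starts from $X = X_G$ and performs a fixed finite sequence of steps of the two kinds
\[
  X \mapsto A_w X \quad \text{(\emph{aggregation step})},
  \qquad
  X \mapsto \rho(XM + \mathbf{1} b) \quad \text{(\emph{dense step})}.
\]
Each dense step has its own matrix $M$, bias row $b$ and entrywise activation $\rho\colon \R \to \R$, and $\mathbf{1}$ is the all-ones column.
The output is obtained by applying a function $\mathit{Pool}$ to the multiset of rows of the final $X$.
\end{defn}

The networks of \citep[Def.~4.4]{Damke2020}, among them GCN and GIN, are those that consist of $T$ rounds, each made of one aggregation step and an MLP of $K$ dense steps.
Symmetry of the weights is implicit there, because $w_{ij}$ is stored on an unordered pair.
Appendix~\ref{sec:appendix} treats asymmetric weights as well.

\begin{defn}[{\citep[Def.~4.3]{Damke2020}}]\label{defn:pair}
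Fix a \emph{radius} $r \geq 1$.
A \emph{2-WL-GNN} holds a row vector $Z_{ij} = Z_{ji}$ for every unordered pair $ij$ with $j \in \Gamma_r(i)$; the pairs $ii$ are called \emph{loops}.
It applies finitely many layers
\begin{equation}\label{eq:layer}
  Z'_{ij} = \sigma\Bigl( Z_{ij} W_{\mathrm{L}} + (Z_{ij} W_{\mathrm{F}}) \odot \sum_{l \in \Gamma_r(i) \cap \Gamma_r(j)} \sigma_\Gamma\bigl( (Z_{il} + Z_{lj}) W_\Gamma \bigr) \Bigr)
\end{equation}
and then pools the multiset of the final vectors.
Here $\odot$ is the entrywise product, $W_{\mathrm{L}}, W_{\mathrm{F}}, W_\Gamma$ are parameter matrices, and $\sigma, \sigma_\Gamma$ are arbitrary entrywise activations.
\end{defn}

We adopt two conventions from the proof in \citep{Damke2020}.
First, the activations, like the matrices, are chosen separately for each layer.
Second, the simulating network is given the weights: its input is $(1, X_G[i], w_{ii})$ on the loop $ii$ and $(0, \mathbf{0}, w_{ij})$ on any other pair $ij$.

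\section{Limitations of the Existing Proof}
\label{sec:limit}

\citet{Damke2020} keep the feature $u_i$ of a vertex on its loop, write $w_{il}(u_i + u_l)$ onto each edge $il$, and collect these values back on the loops.
We follow the same route.
In their proof it leads to two complications.

The first is that the collected sum contains the unwanted term $u_i \sum_l w_{il}$.
They compute this term in an additional coordinate and subtract it, for every feature and in every round.
Six explicit matrices describe the procedure, which is checked separately on loops and on edges.

The second is that they run the MLP with $W_{\mathrm{F}} = \mathbf{0}$, so that its nonlinearity has to be the outer activation $\sigma$.
But $\sigma$ also acts on the loop indicator and on the weights, which must survive for the next round.
To preserve them, the proof invokes the universal approximation theorem~\citep{Hornik1991}.
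That theorem provides approximation on compact sets, so exact equality on all graphs needs a further argument; for ReLU, one can carry positive and negative parts separately.

We know of no other proof for the operator~\eqref{eq:layer}, although there are related results for other models.
\citet[Thm.~4]{Maron2019} approximate message passing layers on compact sets by second-order equivariant networks, also with vertex features stored on the diagonal.
\citet[Thm.~3.1]{Zhou2023} and \citet[Thm.~1]{Barcelo2025} show that certain local refinement tests on pairs are strictly stronger than 1-WL.
All three use \emph{ordered} pairs, where $(i,j)$ can simply copy the feature of $j$.
This is not possible in~\eqref{eq:layer}, which treats $i$ and $j$ alike.

\section{The Simulation of Vertex Convolutions}
\label{sec:main}

Both complications can be avoided.
The unwanted term is linear in $u_i$ with a coefficient that never changes, so it can be absorbed into the loop weight once and for all.
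The MLP can be run through the \emph{inner} activation $\sigma_\Gamma$, which does not touch the coordinates that are merely copied.

We read~\eqref{eq:layer} one coordinate at a time.
A \emph{channel} is a real function on the pairs, and channels are added and multiplied pointwise.
We identify a vector $u \in \R^n$ with the channel that is $u_i$ on the loop $ii$ and zero off the loops.
The all-ones vector thus becomes the loop indicator $\delta$, and the input consists of $\delta$, the columns of $X_G$, and $w$.
Put
\[
  (S_\rho f)_{ij} \coloneqq \sum_{l \in \Gamma_r(i) \cap \Gamma_r(j)} \rho(f_{il} + f_{lj}),
  \qquad
  R_\rho f \coloneqq \delta \cdot S_\rho(f/2),
\]
and omit the subscript when $\rho = \id$.
For $\sigma = \id$ and $\sigma_\Gamma = \rho$, equation~\eqref{eq:layer} says that each new channel has the form
\begin{equation}\label{eq:channel}
  p + g \cdot S_\rho f,
\end{equation}
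where $p, g, f$ are linear combinations of the old channels.
Their coefficients are the corresponding columns of $W_{\mathrm{L}}, W_{\mathrm{F}}, W_\Gamma$, so we may choose them at will.
In particular, $g = 0$ lets us copy a channel.
For every vector $u$ and every channel $f$ we have
\begin{equation}\label{eq:facts}
  (Su)_{ij} = u_i + u_j,
  \qquad
  (R_\rho f)_i = \sum_{l \in \Gamma_r(i)} \rho(f_{il}).
\end{equation}
The first identity, which includes the case $i = j$, holds because $u_{il}$ contributes only for $l = i$ and $u_{lj}$ only for $l = j$.
The second holds because $f_{il} = f_{li}$; the factor $\delta$ makes $R_\rho f$ a vector.

\begin{thm}\label{thm:main}
For every GNN $h_1$ with weighted vertex neighborhood sums and every $r \geq 1$, there is a 2-WL-GNN $h_2$ of radius $r$ such that $h_2(G) = h_1(G)$ for all graphs $G$.
\end{thm}

\begin{proof}
Every replacement below has the form~\eqref{eq:channel}, with coefficients independent of $G$, and therefore takes one layer; the other channels are copied.
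We first replace $w$ by
\[
  c \coloneqq w - \tfrac12 R w,
\]
which differs from $w$ only on the loops.
We then carry out the steps of $h_1$ on the columns of $X$.

For an aggregation step, replace each column $u$ by $c \cdot Su$, and replace the result by $R(c \cdot Su)$.
By~\eqref{eq:facts},
\[
  R(c \cdot Su)_i
  = \sum_l c_{il}(u_i + u_l)
  = \sum_l w_{il}(u_i + u_l) - u_i \sum_l w_{il}
  = (A_w u)_i .
\]

For a dense step, note that each column $y$ of $XM + \mathbf{1}b$ is a linear combination of $\delta$ and the columns of $X$.
Put $\rho_0 \coloneqq \rho - \rho(0)$.
Since $y$ vanishes off the loops and $\rho_0(0) = 0$, equation~\eqref{eq:facts} gives $(R_{\rho_0} y)_i = \rho_0(y_i)$.
So we replace the columns of $X$ by the vectors
\[
  \rho(0)\,\delta + R_{\rho_0} y = \bigl(\rho(y_i)\bigr)_{i=1}^n .
\]

At the end, the pairs with $\delta = 1$ hold the rows of the final $X$, and $h_2$ applies $\mathit{Pool}$ to these rows.
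\end{proof}

The choice of $c$ has a classical explanation.
Going from the vertices to the edges and back multiplies by $BB^{\top}$, where $B$ is the incidence matrix.
This product is the signless Laplacian, the sum of the adjacency and degree matrices \citep[see][]{Cvetkovic2007}; \citet{Bai2021} use this fact to obtain a graph convolution from a hypergraph convolution.
If the edges are weighted and loops of arbitrary real weight are allowed, then \emph{every} matrix $A_w$ is a signless Laplacian, and $c$ supplies the required weights.

We turn to the comparison with 1-WL.
From here on, the network receives no weights.
Its input consists of $\delta$, $X_G$ and the channel $a$ that is $1$ on the edges of $G$ and $0$ elsewhere.

\begin{cor}\label{cor:wl}
2-WL-GNNs of any radius are at least as discriminative as 1-WL.
On a finite set of graphs, a single network distinguishes all pairs that 1-WL distinguishes.
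\end{cor}

\begin{proof}
We use the color encoding argument of \citep{Xu2019,Morris2019}.
Every map on a finite set of vectors is computed by a ReLU MLP: project the set injectively onto a line and interpolate piecewise linearly.
Fix a finite set of graphs and an integer $N$ larger than all their degrees.
One layer replaces $a$ by $w \coloneqq a + N\delta$, so by Theorem~\ref{thm:main} it suffices to find a suitable $h_1$ with these weights.

A first MLP encodes the initial colors by distinct unit vectors.
Suppose that the rows of $X$ encode $\chi^{(t)}$ in this way, and divide row $i$ of $A_w X$ entrywise by $N$ with remainder.
The quotient encodes $\chi^{(t)}(i)$, and the remainder counts the neighbors of each color.
Hence this row determines $\chi^{(t+1)}(i)$, and an MLP maps it to the unit vector of that color.
After $T$ rounds, sum pooling returns the histogram of $\chi^{(T)}$.
There are finitely many pairs of graphs, so one sufficiently large $T$ serves them all.
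\end{proof}

\begin{prop}\label{prop:triangles}
For every radius, a one-layer 2-WL-GNN with sum pooling outputs three times the number of triangles of its input graph.
\end{prop}

\begin{proof}
For $\tau(s) \coloneqq \max(s - 1, 0)$ we have $\tau(a_{il} + a_{lj}) = a_{il} a_{lj}$.
Thus $a \cdot S_\tau a$ counts the triangles through each edge and is zero on all other pairs.
\end{proof}

\begin{cor}\label{cor:strict}
2-WL-GNNs of any radius are strictly more discriminative than 1-WL.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:wl}, only a separating example is needed.
As in \citep{Damke2020}, compare a hexagon with two disjoint triangles, using one feature vector for all vertices.
Both graphs are 2-regular on six vertices, so in each round 1-WL gives all twelve vertices the same color.
The network of Proposition~\ref{prop:triangles} outputs $0$ and $6$.
\end{proof}

\section{Comparison}
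\label{sec:compare}

Table~\ref{tbl:compare} sets the two proofs of the simulation theorem side by side.
Our network spends one initial layer on $c$, which can be dropped if $c$ is supplied in place of $w$.
In return, it updates the features in place and needs no argument to protect the weights from the MLP.
Its only activations are the identity and the functions $\rho - \rho(0)$, which for ReLU or $\tanh$ are the activations of $h_1$ itself.
The result is exact for every $\rho$, with no continuity or boundedness assumption.

\begin{table}[ht]
\centering\small
\caption{Simulating $T$ rounds with $K$ dense steps each.}\label{tbl:compare}
\begin{tabular}{lll}
\toprule
 & \citet{Damke2020} & Theorem~\ref{thm:main} \\
\midrule
Correction of the neighborhood sum & per feature and round & once \\
Channels to aggregate $d$ features & $2d + 2$ & $d + 2$ \\
Weights pass the MLP by & universal approximation & copying \\
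Layers & $(K+2)T$ & $(K+2)T + 1$ \\
Radius & $r = 1$ & every $r \geq 1$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The simulation theorem for 2-WL-GNNs reduces to three formulas: one prepares the weights, one performs an aggregation step, and one performs a dense step.
The parameters we obtain are the same for every radius.
Our argument therefore does not address how much a larger radius adds to the discriminative power of this operator, a question raised in \citep{Damke2020}.

\appendix
\section{More General Weights}
\label{sec:appendix}

If the weights change from one aggregation step to the next, we supply one weight channel per step and adjust all of them in the first layer.

Asymmetric weights cannot be stored in a single channel, so they require a different input.
Supply the vertex numbers as the vector $\nu_i \coloneqq i$, together with
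\[
  q_{ij} \coloneqq \frac{w_{ij} - w_{ji}}{i - j} \quad (i \neq j),
  \qquad q_{ii} \coloneqq 0,
  \qquad s_{ij} \coloneqq w_{ij} - i\, q_{ij} .
\]
Clearly $q$ is symmetric, and so is $s$, because $s_{ij} - s_{ji} = w_{ij} - w_{ji} - (i-j) q_{ij} = 0$.
Both vanish on distinct nonadjacent vertices, and $(A_w u)_i = (A_s u)_i + i\,(A_q u)_i$.
With $c^s \coloneqq s - \frac12 Rs$ and $c^q \coloneqq q - \frac12 Rq$, the computation in the proof of Theorem~\ref{thm:main} gives
\[
  A_w u = \tfrac12\,\delta \cdot S(c^s \cdot Su) + \tfrac12\,\nu \cdot S(c^q \cdot Su) .
\]
Two layers compute the two summands in parallel, and a third adds them.
The dense steps and the pooling stay as they are, so the output is again $h_1(G)$.

\end{document}
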